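\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcr}{\mathscr{P}}
\newcommand{\Acr}{\mathscr{A}}
\newcommand{\Icr}{\mathscr{I}}
\newcommand{\Tcr}{\mathscr{T}}
\newcommand{\Gcr}{\mathscr{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\bf\Large The resolution limit of missing mass estimation in feature models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a feature model, the missing mass of a set of labels is the conditional expected number of new features that the next observation will display in that set. The total missing mass can be estimated consistently, under a multiplicative loss, when the feature probabilities are regularly varying. We determine how far this result can be localized in the Bernoulli product model. For any summable probabilities, the Good--Turing estimator is strongly consistent uniformly over the intervals that contain at least $k_n$ singletons, provided that $k_n/\log^2n\to\infty$. For every regularly varying sequence of index $\alpha\in(0,1)$, no estimator achieves this for all labellings under a weaker condition on $k_n$, even if it knows the probabilities. For such sequences and $k_n=c\log^2n$ we find the exact limiting loss of the best estimator under the worst labelling. It is smaller than the loss of the null estimator if and only if $c>\alpha^2/4$, and it is then attained by a shrunken Good--Turing estimator. For the least favourable class of sets of VC dimension $d$, the same results hold with $d\alpha^2/2$ in place of $\alpha^2/4$. They also hold for species sampling.
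\end{abstract}

\section{Introduction}

Feature models describe observations that each display finitely many features from a possibly infinite collection. The features often carry meaningful labels, such as the position of a variant in the genome or of a tree in a forest. One then wants to know where the undiscovered features lie, and not only how many will appear (\citet{Ber25}). The regions of interest are usually chosen after looking at the data, so the estimates should be accurate over many regions at once.

We work with the Bernoulli product model. Feature $j$ has an unknown label $F_j\in[0,1]$ and an unknown probability $p_j$. The variables $Y_{i,j}\sim\mathrm{Bernoulli}(p_j)$ are independent, and the $i$th observation is the set $\{F_j:Y_{i,j}=1\}$. Put $X_{n,j}=\sum_{i\le n}Y_{i,j}$, and let $K_n$ be the number of features with $X_{n,j}\ge1$. The missing mass and the number of singletons of a set $A\subseteq[0,1]$ are
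\[
M_n(A)=\sum_{j:F_j\in A}p_j\ind{X_{n,j}=0},\qquad
K_{n,1}(A)=\sum_{j:F_j\in A}\ind{X_{n,j}=1},
\]
and the Good--Turing estimator is $\hat M_n(A)=K_{n,1}(A)/n$ (\citet{Goo53} and \citet{Aye19b}). For a class $\Acr$ of sets and a number $k>0$, we assess an estimator $\hat T$ by the uniform multiplicative loss
\begin{equation}\label{eq:loss}
L_n(\hat T;\Acr,k)=\sup\left\{\left|\frac{\hat T_n(A)}{M_n(A)}-1\right|:\ A\in\Acr,\ K_{n,1}(A)\ge k\right\}.
\end{equation}
Here $\sup\emptyset=0$, $0/0=1$ and $t/0=\infty$ for $t>0$. The number $k$ is a resolution: we ask for accuracy on every set in which the sample shows at least $k$ singletons.

For $A=[0,1]$, \citet{Aye19a} proved that no estimator is multiplicatively consistent for all $(p_j)$, and that $\hat M_n$ is strongly consistent when $(p_j)$ is regularly varying with index $\alpha\in(0,1)$. The corresponding theory for species sampling is due to \citet{Oha12}, \citet{Ben17}, \citet{Mos19} and \citet{Aye21}. The closest result on classes of sets that we know is that of \citet{Fel26}. They show, for species sampling, that $\hat M_n(A)$ has mean squared error $O(d\log(n/d)/n)$ when $A$ is selected by the data from a class of VC dimension $d$. For fixed $d$, this controls the relative error on sets whose missing mass is much larger than $\sqrt{\log n/n}$. By contrast, ordinary probabilities are estimated with uniformly small relative error as soon as the sets contain many more than $\log n$ observations (\citet{Hau92}). One might therefore expect the resolution of the missing mass to be $\log n$.

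We show that it is $\log^2n$ in the worst case over the labels, and we find the exact constants. For any summable probabilities and any VC class, $L_n(\hat M;\Acr,k_n)\to0$ almost surely if $k_n/\log^2n\to\infty$. For intervals and any regularly varying probabilities, the smallest limiting loss that an estimator can guarantee for all labellings at resolution $c\log^2n$ is $\rho(\alpha^2/(4c))$, with $\rho$ given in \eqref{eq:rho}. In particular, for $c\le\alpha^2/4$ no estimator has a better guarantee than the null estimator. For the least favourable class of VC dimension $d$, the value is $\rho(d\alpha^2/(2c))$. The lower bounds hold almost surely and at all large sample sizes, for a single fixed labelling.

The mechanism is as follows. Unseen features can have probabilities of order $\log n/n$, a scale that also appears in the work of \citet{Col26} on the largest unseen probability. About $n^{\alpha-u}$ features with probability near $u\log n/n$ are unseen, and each carries the weight of $u\log n$ singletons. An interval can exploit one value of $u$, which leads to the constant $\max_uu(\alpha-u)=\alpha^2/4$. The branches of a tree can exploit all values at once, which leads to $\int_0^\alpha(\alpha-u)\,du=\alpha^2/2$. As in \citet{Aye19a}, the lower bound is obtained from the posterior under a suitable prior. The search for an atypical interval is in the spirit of \citet{Erd70}, and the tree construction resembles the generalized random energy model of \citet{Der85}. The upper bounds use the maximal segment score viewpoint of \citet{Kar92} and a variant of the conditioning argument of \citet{Vap71}.

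Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conc} gives concentration inequalities that are uniform over sets and valid for all summable probabilities. Section~\ref{sec:upper} uses them to show that the lower bound is attained, and then treats species sampling and independent uniform labels.

\section{A lower bound for all estimators of the local missing mass}\label{sec:lower}

Let $\Pcr$ be the set of measures $p=\sum_jp_j\delta_{F_j}$ with distinct labels $F_j\in[0,1]$, probabilities $p_j\in[0,1]$ and $\sum_jp_j<\infty$. Write $f\simeq g$ for $f/g\to1$, and put $\bar\nu(x)=\#\{j:p_j\ge x\}$. Following \citet{Kar67}, $(p_j)$ is \emph{regularly varying} with index $\alpha\in(0,1)$ if $\bar\nu(x)\simeq x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, for a slowly varying function $\ell$.

An estimator assigns to each $n$ and $A\in\Acr$ a nonnegative measurable function $\hat T_n(A)$ of the first $n$ observations. It need not be additive in $A$. In this section it may also depend on the sequence $(p_j)$.

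Let $h(r)=r\log r-r+1$, with $h(0)=1$. For $s\ge0$ define
\begin{equation}\label{eq:rho}
[r_-(s),r_+(s)]=\{r\ge0:h(r)\le s\},\qquad
\rho(s)=\frac{r_+(s)-r_-(s)}{r_+(s)+r_-(s)}.
\end{equation}
These functions are continuous. The function $\rho$ increases strictly from $0$ to $1$ on $[0,1]$, with $\rho(s)\simeq\sqrt{2s}$ as $s\downarrow0$. For $s\ge1$ we have $r_-(s)=0$ and $\rho(s)=1$.

We consider two classes of sets. The first is the class $\Icr$ of subintervals of $[0,1]$. For the second, fix $d\ge1$ and disjoint nondegenerate intervals $I_{a,v}\subset[0,1/2]$, indexed by $a\in\{1,\dots,d\}$ and by the nonempty finite words $v$ of positive integers. Let $B_{a,v}$ be the union of the $I_{a,v'}$ over all nonempty initial segments $v'$ of $v$, including $v$ itself. Define
\[
\Tcr_d=\{B_{1,v^{(1)}}\cup\dots\cup B_{d,v^{(d)}}:\ v^{(1)},\dots,v^{(d)}\text{ nonempty words}\}.
\]
If a member of $\Tcr_d$ contains points $x\in I_{a,v}$ and $y\in I_{a,v'}$, then one of the words, say $v$, is an initial segment of the other. Every member containing $y$ then contains $x$. Thus a shattered set has at most one point for each $a$. One point from each $I_{a,(1)}$ gives a shattered set, so $\Tcr_d$ has VC dimension $d$.

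\begin{theorem}\label{thm:lower}
Let $(p_j)$ be regularly varying with index $\alpha\in(0,1)$, and let $(\Acr,\kappa)$ be either $(\Icr,1/4)$ or $(\Tcr_d,d/2)$. For every estimator $\hat T$ there are distinct labels $(F_j)$ such that, almost surely,
\[
\liminf_{n\to\infty}L_n(\hat T;\Acr,c\log^2n)\ge\rho\left(\frac{\kappa\alpha^2}{c}\right)\qquad\text{for all }c>0.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}

We construct a prior on the labels, not depending on $\hat T$, under which almost every labelling has the stated property. We may assume that the $p_j$ are positive and nonincreasing.

\medskip\noindent\emph{Parameters.}
If $\Acr=\Icr$, put $d=m=1$. Otherwise let $m$ be any positive integer. For positive rationals $c,r_1,r_2$ and $\delta<1/2$, set
\[
\Delta=\frac{\alpha}{m+1},\qquad
\lambda=\frac{2c}{(1-2\delta)d\alpha m},\qquad
r_1'=r_1\left(1+\frac{2\delta}{\alpha}\right).
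\]
Call $\tau=(m,c,r_1,r_2,\delta)$ \emph{admissible} if $r_1'<1<r_2$ and
\begin{equation}\label{eq:adm}
\lambda\max\{h(r_1),h(r_2)\}<\Delta-5\delta.
\end{equation}
All sufficiently small rational $\delta$ give admissible tuples when $r_1<1<r_2$ and
\begin{equation}\label{eq:adm2}
c\max\{h(r_1),h(r_2)\}<\frac{d\alpha^2m}{2(m+1)}.
\end{equation}
We will show that, for every admissible $\tau$, almost surely under the joint law of the labels and the sample,
\begin{equation}\label{eq:goal}
L_n(\hat T;\Acr,c\log^2n)\ge\frac{r_2-r_1'}{r_2+r_1'}\qquad\text{for all large }n.
\end{equation}
This suffices. The right side of \eqref{eq:adm2} equals $\alpha^2/4$ for $d=m=1$, and it increases to $d\alpha^2/2$ as $m\to\infty$. Hence $r_1'$ and $r_2$ can be taken arbitrarily close to $r_-(\kappa\alpha^2/c)$ and $r_+(\kappa\alpha^2/c)$. There are countably many tuples, so Fubini's theorem gives the result for all rational $c$. It extends to all $c$ because $L_n$ is nonincreasing in its last argument and $\rho$ is continuous.

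\medskip\noindent\emph{The prior.}
Enumerate the admissible tuples, and reserve for the $l$th tuple the indices $j\equiv2^{l-1}\pmod{2^l}$. Their counting function is $2^{-l}\bar\nu(x)+O(1)$, which is again regularly varying with index $\alpha$. We describe the construction for one tuple $\tau$, using only its reserved indices. Constants and asymptotic notation may depend on $\tau$.

Let $u_k=\alpha-k\Delta$ for $1\le k\le m$, so that $u_k>0$ and $\sum_ku_k=\alpha m/2$. Let $n_i=\lceil\exp(i^{1/3})\rceil$, and call $[n_i,n_{i+1})$ the $i$th block of sample sizes. For this block write
\[
N=n_i,\qquad Q=\lceil N^{\Delta-4\delta}\rceil,\qquad q=N^{-\delta}.
\]
Note that $i\le\log^3N$ and $n_{i+1}-n_i=O(N/\log^2N)$.

Fix an injection $\sigma$ from the set of all triples $(\tau,i,v_1)$, with $i,v_1\in\mathbb N$, into the positive integers. The \emph{cells of depth $k$} of block $i$ are the intervals
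\[
I_{a,(\sigma(\tau,i,v_1),v_2,\dots,v_k)},\qquad 1\le a\le d,\quad v_1,\dots,v_k\in\{1,\dots,Q\},
\]
for $1\le k\le m$. To each cell $J$ of depth $k$ we attach a finite pool $P_J$ of indices such that
\begin{gather}
u_k\log N\le Np_j<(u_k+\delta)\log N\qquad(j\in P_J),\label{eq:band}\\
0\le\sum_{j\in P_J}(1-p_j)^N-\lambda N^\delta\log N\le1.\label{eq:pool}
\end{gather}

This can be done with disjoint pools for all blocks $i\ge i_0$, if $i_0$ is large enough. Indeed, an index satisfying \eqref{eq:band} has $N^{-u_k-\delta+o(1)}\le(1-p_j)^N\le1$. Adding such indices one at a time therefore achieves \eqref{eq:pool} with at most $N^{u_k+2\delta+o(1)}$ of them. The whole block needs at most
\[
\sum_{k=1}^m dQ^kN^{u_k+2\delta+o(1)}\le N^{\alpha-2\delta+o(1)}
\]
indices, and blocks $i_0,\dots,i$ together need at most $N^{\alpha-\delta}$. On the other hand, the number of reserved indices satisfying \eqref{eq:band} is
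\[
2^{-l}\left(u_k^{-\alpha}-(u_k+\delta)^{-\alpha}+o(1)\right)\bar\nu(\log N/N)=N^{\alpha+o(1)}.
\]
So the supply is never exhausted.

Give each $j\in P_J$ two candidate labels, one in $J$ and one in $(1/2,1]$. Give each index outside the pools a fixed label in $(1/2,1]$. All these points are chosen to be distinct. The prior tosses independent coins $\omega_j$ and gives $j\in P_J$ its label in $J$ with probability $q$, where $q$ is the value for the tuple and block of $J$. The coins are independent of the array $(Y_{i,j})$.

\medskip\noindent\emph{The posterior.}
Fix $\tau$ and a large $n$, and consider the cells of the block containing $n$. Let $\Gcr_n$ be generated by the first $n$ rows of the array and by the coins of the features with $X_{n,j}\ge1$. Every $\hat T_n(A)$ and $K_{n,1}(A)$ is $\Gcr_n$-measurable. Put
\[
U_J=\#\{j\in P_J:X_{n,j}=0\},\qquad Z_J=\#\{j\in P_J:X_{n,j}=0,\ F_j\in J\}.
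\]
Given $\Gcr_n$, the coins of the unseen features retain their prior law. The $Z_J$ are therefore conditionally independent, with $Z_J\sim\mathrm{Binomial}(U_J,q)$.

By \eqref{eq:band}, $(1-p_j)^{n-N}=1-O(1/\log N)$ on the pools of the block. For a cell of depth $k$, \eqref{eq:pool} then gives
\[
q\E[U_J]=\lambda\log N+O(1),\qquad
\E[K_{n,1}(J)]=q\sum_{j\in P_J}np_j(1-p_j)^{n-1}\ge(1-o(1))\lambda u_k\log^2N.
\]
Let $\Omega_n\in\Gcr_n$ be the event that, for every $k$ and every cell $J$ of depth $k$,
\begin{equation}\label{eq:good}
|qU_J-\lambda\log N|\le\sqrt{\log N},\qquad K_{n,1}(J)\ge(1-\delta)\lambda u_k\log^2N.
\end{equation}
Under the joint law, $U_J$ and $K_{n,1}(J)$ are sums of independent indicators. There are at most $N$ cells. Chernoff's bound thus gives, for some $c_0>0$ and all large $n$,
\begin{equation}\label{eq:omega}
\P(\Omega_n^c)\le\exp(-c_0\log^2n).
\end{equation}

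Call a cell \emph{poor} if $Z_J=\lfloor r_1\lambda\log N\rfloor$, and \emph{rich} if $Z_J=\lceil r_2\lambda\log N\rceil$. Let $r\in\{r_1,r_2\}$ and let $y=r\lambda\log N+O(1)$ be the corresponding integer. On $\Omega_n$ we have $y^2/U_J\to0$ and $q^2U_J\to0$. Stirling's formula yields, uniformly over the cells,
\begin{equation}\label{eq:ld}
\P(Z_J=y\mid\Gcr_n)=(1+o(1))\,e^{-qU_J}\frac{(qU_J)^y}{y!}=N^{-\lambda h(r)+o(1)}.
\end{equation}

\medskip\noindent\emph{A set on which the estimator fails.}
A choice of $d$ words in $\{1,\dots,Q\}^m$ determines a set $A\in\Tcr_d$ made of $dm$ cells, one for each pair $(a,k)$. When $d=m=1$, this set is an interval. Put
\[
\mu=\frac{\lambda d\alpha m\log^2N}{2N}=\frac{c\log^2N}{(1-2\delta)N}.
\]
On $\Omega_n$, every such $A$ satisfies
\begin{equation}\label{eq:enough}
K_{n,1}(A)\ge(1-\delta)N\mu\ge c\log^2n.
\end{equation}
By \eqref{eq:band}, we have $0<M_n(A)\le r_1'\mu$ if all cells of $A$ are poor, and $M_n(A)\ge r_2\mu$ if all are rich. Colour $A$ \emph{high} if
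\[
\hat T_n(A)\ge\frac{2r_1'r_2}{r_1'+r_2}\,\mu,
\]
and \emph{low} otherwise. On a high set with only poor cells, or a low set with only rich cells, the relative error is at least $(r_2-r_1')/(r_2+r_1')$. It remains to find one.

Choosing the $dm$ letters in order identifies these sets with the leaves of a $Q$-ary tree of depth $dm$. The children of a node correspond to $Q$ distinct cells, and different levels of the tree use different cells. Working up from the leaves, give each node a colour shared by at least $Q/2$ of its children, preferring high in case of a tie. This colouring is $\Gcr_n$-measurable.

Suppose that the root is high. Starting there, inspect the cells of the high children of the current node, and move to the first child whose cell is poor. If the root is low, use low children and rich cells instead. Each step inspects at least $Q/2$ cells, none of which was inspected before. On $\Omega_n$, given $\Gcr_n$ and the previous steps, \eqref{eq:ld} and \eqref{eq:adm} bound the probability that the step fails by
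\[
\left(1-N^{-\lambda h(r)+o(1)}\right)^{Q/2}\le\exp(-N^\delta).
\]
If all $dm$ steps succeed, the leaf reached is the required set. The bounds $dm\exp(-N^\delta)$ and \eqref{eq:omega} are summable over $n$. The Borel--Cantelli lemma gives \eqref{eq:goal}, and the theorem follows. \hfill$\square$

\section{Uniform concentration inequalities for the local missing mass}\label{sec:conc}

We now compare $nM_n(A)$ directly with $K_{n,1}(A)$, for arbitrary $p\in\Pcr$. For $\theta\in\mathbb R$ and $b>e^\theta-1$, define
\[
D_n(A)=\theta nM_n(A)-bK_{n,1}(A).
\]
An upper bound on $D_n(A)$ bounds the missing mass from above if $\theta>0$, and from below if $\theta<0$. To obtain almost sure results with exact constants, we control a short range of sample sizes at once. Set
\[
D^*_{n,z}(\Acr)=\max_{n\le t\le n(1+1/z)}\ \sup_{A\in\Acr}D_t(A).
\]
The suprema in this section are continuous functions of summable sequences of scores, and hence measurable.

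\begin{proposition}\label{prop:conc}
Let $\theta\in\mathbb R$ and $b>e^\theta-1$. There is a constant $C$, depending only on $\theta$ and $b$, such that for all $p\in\Pcr$ and $1\le z\le n$,
\begin{equation}\label{eq:int}
\P\left(D^*_{n,z}(\Icr)>z\right)\le Cz^2\,(1+\E[K_n])\,e^{-2\sqrt z}.
\end{equation}
Moreover, for every class $\Acr$ of VC dimension at most $d$, where $d\ge1$,
\begin{equation}\label{eq:vc}
\P\left(D^*_{n,z}(\Acr)>z\right)\le Cz\left\{(1+\E[K_n])\,e^{-\sqrt{2z/d}}\right\}^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Constants depend only on $\theta$ and $b$, and may change from line to line. By enlarging $C$, we may assume that $z$ exceeds any given such constant. Put
\[
n'=\lfloor n(1+1/z)\rfloor,\quad x_j=np_j,\quad\pi_j=\P(X_{n,j}=1),\quad\phi_j=\P(X_{n,j}\ge1),
\]
and $\Phi=\E[K_n]=\sum_j\phi_j$. We will use
\begin{equation}\label{eq:elem}
\pi_j\le x_je^{1-x_j},\qquad\phi_j\ge1-e^{-x_j}\ge\frac{x_j}{1+x_j}.
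\end{equation}
If $x_j>2\sqrt z$, then $\P(X_{n,j}\le1)\le C\sqrt z\,e^{-2\sqrt z}\phi_j$. Outside an event of probability at most
\begin{equation}\label{eq:discard}
C\sqrt z\,\Phi\,e^{-2\sqrt z},
\end{equation}
these features contribute nothing to $D_t(A)$ for $t\ge n$. From now on we keep only the indices with $0<x_j\le2\sqrt z$.

\medskip\noindent\emph{Reduction to finitely many features.}
Choose $\gamma\in(0,1)$ with $e^{\theta+2\gamma}-1+\gamma<b$. Put $B=|\theta|+\gamma+|b|$, $\varepsilon=2/\sqrt z$, $w_j=\max\{1,x_j\}$ and $\eta_j=\P(X_{n',j}>X_{n,j})$. Then
\[
\eta_j\le x_j/z\le\varepsilon,\qquad p_j\le\varepsilon,\qquad1/z\le\varepsilon/w_j.
\]
Let $\xi_j\sim\mathrm{Bernoulli}(x_j/w_j)$ be independent of each other and of the sample. Call $j$ \emph{active} if one of the four disjoint events below occurs, and define its score $V_j$ accordingly:
\[
\begin{array}{lll}
\text{event}&V_j&\text{probability}\\[2pt]\hline
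X_{n',j}=0,\ \xi_j=1\quad&(\theta+\gamma)w_j\quad&\pi_j(1-p_j)(1-\eta_j)/w_j\\
X_{n,j}=X_{n',j}=1&-b&\pi_j(1-\eta_j)\\
X_{n,j}=0<X_{n',j}&Bw_j&\pi_j(1-p_j)\eta_j/x_j\le\pi_j\varepsilon/w_j\\
X_{n,j}=1<X_{n',j}&B&\pi_j\eta_j\le\pi_j\varepsilon.
\end{array}
\]
Set $V_j=0$ otherwise, and let $S$ be the set of active indices.

Let $W_j$ be obtained from $V_j$ by integrating out $\xi_j$. Thus $W_j=(\theta+\gamma)x_j$ on $\{X_{n',j}=0\}$, and $W_j=V_j$ elsewhere. Write $V(A)$ and $W(A)$ for the sums of these scores over $\{j:F_j\in A\}$. For $z\ge|\theta|/\gamma$, checking the cases shows that the contribution of $j$ to $D_t$ is at most $W_j$ for all $n\le t\le n'$. It is therefore enough to bound $\P(\sup_AW(A)>z)$. By Jensen's inequality in $(\xi_j)$, the expectation of a convex nondecreasing function of $\sup_AW(A)$ does not decrease when $W$ is replaced by $V$. The same is true for sums with bounded deterministic weights.

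Let $\Lambda_j=\max\{\Lambda_0,\lceil x_j\rceil\}$, where $\Lambda_0$ is a positive integer to be chosen. We have $1\le w_j\le\Lambda_j$. Convexity gives $e^{us}-1\le s(e^u-1)$ for $u\in\mathbb R$ and $s\in[0,1]$. Apply this to the first, third and fourth rows of the table, and a Taylor expansion to the second. This yields
\[
\frac{\Lambda_j}{\pi_j}\,\E\left[\left(e^{(V_j+\gamma)/\Lambda_j}-1\right)\ind{j\in S}\right]
\le(e^{\theta+2\gamma}-1)+(\gamma-b)+O(1/\Lambda_0)+O(\varepsilon),
\]
where the implied constants do not depend on $\Lambda_0$. Fix $\Lambda_0$ so that the right side is negative for all large $z$. The table, \eqref{eq:elem} and $x_j\le\Lambda_j\le x_j+\Lambda_0$ also give
\begin{equation}\label{eq:active}
\P(j\in S)\le4\pi_j\le C\Lambda_je^{-\Lambda_j}\phi_j.
\end{equation}
In particular $S$ is almost surely finite. Given $S$, the scores of its elements are independent, and
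\begin{equation}\label{eq:mgf}
\E\left[e^{(V_j+\gamma)/\Lambda}\mid S\right]\le1\qquad(j\in S,\ \Lambda\ge\Lambda_j).
\end{equation}
We have just proved this for $\Lambda=\Lambda_j$, and Jensen's inequality extends it to larger $\Lambda$.

\medskip\noindent\emph{Proof of \eqref{eq:int}.}
Order $S$ by label. An interval selects a run of consecutive elements of $S$. Consider a run $R$ of length $r\ge1$, and let $j\in R$ maximize $\Lambda_j$. From $u^+\le\Lambda e^{u/\Lambda}$ and \eqref{eq:mgf},
\[
\E\Big[\Big(\sum_{i\in R}V_i-(z-1)\Big)^+\,\Big|\,S\Big]\le\Lambda_j\,e^{-(z-1+\gamma r)/\Lambda_j}.
\]
Each $j$ belongs to at most $r$ runs of length $r$, and $\sum_{r\ge1}re^{-sr}\le s^{-2}$ for $s>0$. Summing over the runs and using \eqref{eq:active}, we obtain
\begin{align*}
\P\Big(\sup_{A\in\Icr}W(A)>z\Big)
&\le\E\Big[\Big(\sup_{A\in\Icr}V(A)-(z-1)\Big)^+\Big]\\
&\le\gamma^{-2}\sum_j\P(j\in S)\,\Lambda_j^3\,e^{-(z-1)/\Lambda_j}
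\le C\sum_j\phi_j\Lambda_j^4\,e^{-\Lambda_j-z/\Lambda_j}.
\end{align*}
Now $\Lambda_j\le C\sqrt z$ and $\Lambda_j+z/\Lambda_j\ge2\sqrt z$. Adding \eqref{eq:discard} gives \eqref{eq:int}.

\medskip\noindent\emph{Proof of \eqref{eq:vc}.}
For integers $k\ge1$ define
\[
G_k=\sup_{A\in\Acr}\Big(\sum_{j:F_j\in A,\ \Lambda_j\ge k}\frac{W_j}{\Lambda_j}\Big)^+,\qquad N_k=\#\{j\in S:\Lambda_j\ge k\}.
\]
Each $\Lambda_j$ is an integer, so $W(A)\le\sum_{k\ge1}G_k$ for every $A\in\Acr$. Let $G_k'$ be defined like $G_k$, with $V$ in place of $W$. By the lemma of \citet{Sau72}, $\Acr$ cuts at most $(1+N_k)^d$ subsets from $N_k$ points. Hence \eqref{eq:mgf} gives
\[
\E[e^{G_k'}\mid S]\le1+(1+N_k)^d\le(1+2N_k)^d\qquad\text{if }N_k\ge1,
\]
while $G_k'=0$ if $N_k=0$. By Jensen's inequality and \eqref{eq:active},
\begin{equation}\label{eq:Gk}
\E[e^{G_k/d}]\le\E[e^{G_k'/d}]\le1+2\E[N_k]\le1+C\Phi ke^{-k}.
\end{equation}

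Define $y$ by $\sqrt{2z/d}=\log(1+\Phi)+2y+2$. The desired bound is of the form $Cze^{-y}$, so we may assume $y>0$. Then \eqref{eq:discard} is at most $Cze^{-y}$. Let $k_0=\lceil\log(1+\Phi)+y\rceil$, so that $\Phi\le e^{k_0-y}$. Markov's inequality and \eqref{eq:Gk} give
\[
\P\left(G_k>d(k_0-k+y)\right)\le Ck_0e^{-y}\qquad(1\le k\le k_0).
\]
Since $G_k/d\le e^{G_k/d}-1$, they also give
\[
\P\Big(\sum_{k>k_0}G_k>d\Big)\le C\Phi\sum_{k>k_0}ke^{-k}\le Ck_0e^{-y}.
\]
Thus, outside an event of probability at most $Ck_0^2e^{-y}\le Cze^{-y}$,
\[
\sum_{k\ge1}G_k\le d\left(\frac{k_0(k_0-1)}2+k_0y+1\right)\le\frac d2(k_0+y+1)^2\le z.
\]
This proves \eqref{eq:vc}.
\end{proof}

\section{An estimator that attains the lower bound}\label{sec:upper}

In this section either $\Acr=\Icr$ and $\kappa=1/4$, or $\Acr$ is any class of VC dimension at most $d$ and $\kappa=d/2$. For $p\in\Pcr$ put
\[
\bar\alpha=\limsup_{n\to\infty}\frac{\log(1+\E[K_n])}{\log n}.
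\]
Since $\E[K_n]\le n\sum_jp_j$, we always have $\bar\alpha\le1$. Our first result needs no regularity.

\begin{theorem}\label{thm:ratio}
For every $p\in\Pcr$, the following holds almost surely. For all $c,\varepsilon>0$ and all large $n$, every $A\in\Acr$ with $K_{n,1}(A)\ge c\log^2n$ satisfies
\[
r_-\left(\frac{\kappa\bar\alpha^2}{c}\right)-\varepsilon\le\frac{M_n(A)}{\hat M_n(A)}\le r_+\left(\frac{\kappa\bar\alpha^2}{c}\right)+\varepsilon.
\]
In particular, $L_n(\hat M;\Acr,k_n)\to0$ almost surely whenever $k_n/\log^2n\to\infty$.
\end{theorem}

\begin{proof}
Fix $\theta$, $b>e^\theta-1$ and $\beta>\kappa\bar\alpha^2$. For $z=\beta\log^2n$, the relevant bound in Proposition~\ref{prop:conc} is $O(n^{-\delta})$ for some $\delta>0$. Starting from a large $n_1$, define
\[
n_{i+1}=\left\lfloor n_i\left(1+\frac1{\beta\log^2n_i}\right)\right\rfloor.
\]
There are $O(k^2)$ terms of this sequence in $[2^k,2^{k+1})$, so $\sum_in_i^{-\delta}<\infty$. By the Borel--Cantelli lemma, almost surely
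\begin{equation}\label{eq:as}
\sup_{A\in\Acr}D_n(A)\le\beta\log^2n\qquad\text{for all large }n.
\end{equation}

Let $s=\kappa\bar\alpha^2/c$, and take $r>0$ outside $[r_-(s),r_+(s)]$. With $\theta=\log r$ we have
\[
\theta r=e^\theta-1+h(r)>e^\theta-1+s.
\]
We can therefore choose $b$ and $\beta$ as above with $b+\beta/c<\theta r$. If $K_{n,1}(A)\ge c\log^2n$, dividing \eqref{eq:as} by $K_{n,1}(A)$ gives
\[
\theta\,\frac{M_n(A)}{\hat M_n(A)}\le b+\frac\beta c<\theta r.
\]
If $r>r_+(s)$, then $\theta>0$ and the ratio is below $r$. If $r<r_-(s)$, then $\theta<0$ and the ratio is above $r$. Taking $r$ and $c$ rational and using the continuity of $r_\pm$ proves the first assertion. The second follows by letting $c\to\infty$, since $r_\pm(0)=1$.
\end{proof}

This is compatible with the impossibility theorem of \citet{Aye19a}, because for light tails no set need have $k_n$ singletons. Under regular variation there are $n^{\alpha+o(1)}$ singletons in all, so the theorem covers sets that carry a vanishing fraction of the missing mass.

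At resolution $c\log^2n$ the ratio need not tend to one, and it pays to rescale $\hat M_n$. Define
\begin{equation}\label{eq:est}
g(s)=\frac{2r_-(s)r_+(s)}{r_-(s)+r_+(s)},\qquad
\tilde M_n(A)=g\left(\frac{\kappa\log^2K_n}{K_{n,1}(A)}\right)\hat M_n(A),
\end{equation}
with $\tilde M_n(A)=0$ when $K_{n,1}(A)=0$. This estimator uses neither $\alpha$ nor $c$.

\begin{theorem}\label{thm:upper}
Let $(p_j)$ be regularly varying with index $\alpha\in(0,1)$. For any distinct labels, almost surely,
\[
\limsup_{n\to\infty}L_n(\tilde M;\Acr,c\log^2n)\le\rho\left(\frac{\kappa\alpha^2}{c}\right)\qquad\text{for all }c>\kappa\alpha^2.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:elem}, $\E[K_n]$ is within a factor $2$ of
\begin{equation}\label{eq:Kn}
\sum_j\min\{1,np_j\}=n\int_0^{1/n}\bar\nu(x)\,dx\simeq\frac{n^\alpha\ell(n)}{1-\alpha},
\end{equation}
where the last step is Karamata's theorem (\citet{Bin87}). Hence $\bar\alpha=\alpha$. As $K_n$ is a sum of independent indicators, Chernoff's bound and the Borel--Cantelli lemma give $\log K_n/\log n\to\alpha$ almost surely.

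Work on the event where this convergence and Theorem~\ref{thm:ratio} hold. Take any sets $A_n\in\Acr$ with $K_{n,1}(A_n)\ge c\log^2n$, along any subsequence of sample sizes. Passing to a further subsequence, assume that $K_{n,1}(A_n)/\log^2n\to c'\in[c,\infty]$. Put $s=\kappa\alpha^2/c'<1$. The factor in \eqref{eq:est} tends to $g(s)$. By Theorem~\ref{thm:ratio}, all limit points of $M_n(A_n)/\hat M_n(A_n)$ lie in $[r_-(s),r_+(s)]\subset(0,\infty)$. For $r$ in this interval, $|g(s)/r-1|\le\rho(s)\le\rho(\kappa\alpha^2/c)$.
\end{proof}

The null estimator has loss at most $1$, and $\rho(\kappa\alpha^2/c)=1$ for $c\le\kappa\alpha^2$. Theorems~\ref{thm:lower}, \ref{thm:ratio} and \ref{thm:upper} therefore combine as follows.

\begin{corollary}\label{cor:exact}
Let $(p_j)$ be regularly varying with index $\alpha\in(0,1)$, and let $(\Acr,\kappa)$ be $(\Icr,1/4)$ or $(\Tcr_d,d/2)$.
\begin{itemize}
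\item[i.] Let $(k_n)$ be a deterministic positive sequence. There is an estimator with $L_n(\hat T;\Acr,k_n)\to0$ almost surely for every labelling if and only if $k_n/\log^2n\to\infty$.
\item[ii.] Let $c>0$. The smallest number $\varrho$ such that some estimator satisfies $\limsup_nL_n(\hat T;\Acr,c\log^2n)\le\varrho$ almost surely for every labelling is $\rho(\kappa\alpha^2/c)$.
\end{itemize}
\end{corollary}

It follows that the coefficients $2$ and $\sqrt{2/d}$ of $\sqrt z$ in Proposition~\ref{prop:conc} cannot be increased. Otherwise Theorem~\ref{thm:upper} would hold with a smaller $\kappa$, contradicting Theorem~\ref{thm:lower}.

The rescaling in \eqref{eq:est} is also needed. If the colours are ignored, the descent in Section~\ref{sec:lower} finds a set with only poor cells. By \eqref{eq:enough}, on that set $\hat M_n(A)/M_n(A)\ge(1-\delta)N/(nr_1')$. Under almost every labelling from the prior, the lower limit of the loss of $\hat M_n$ is thus at least $1/r_-(s)-1$, where $s=\kappa\alpha^2/c$. This is infinite for $s\ge1$. For $0<s<1$ it exceeds $\rho(s)=g(s)/r_-(s)-1$, because $h(1/r)<h(r)$ for $r>1$ implies $g(s)\le\sqrt{r_-(s)r_+(s)}<1$.

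We next consider species sampling, where $\sum_jp_j=1$ and each observation is a single label drawn independently from $p$. The definitions of $M_n(A)$, $K_{n,1}(A)$ and $K_n$ in terms of the counts are unchanged.

\begin{proposition}
Theorems~\ref{thm:lower}, \ref{thm:ratio} and \ref{thm:upper}, and hence Corollary~\ref{cor:exact}, also hold under species sampling.
\end{proposition}

\begin{proof}
In Section~\ref{sec:lower}, the law of the counts is used only to prove \eqref{eq:omega}. With a Poisson$(n)$ number of observations, the counts are independent Poisson$(np_j)$ variables. On the pools, $e^{-np_j}=(1-p_j)^n(1+O(\log^2N/N))$, so the same argument gives \eqref{eq:omega}. Conditioning on exactly $n$ observations multiplies the bound by $O(\sqrt n)$, which leaves it summable.

For the upper bounds, let the observations arrive at the points of a unit rate Poisson process, and index the counts by time. They are then independent Poisson processes. The proof of Proposition~\ref{prop:conc} applies with real $t$, $n'=n(1+1/z)$, $\pi_j=x_je^{-x_j}$ and $\phi_j=1-e^{-x_j}$, once the factors $1-p_j$ are removed from the table. The mean $\sum_j\phi_j$ is within a factor $2$ of $\sum_j\min\{1,np_j\}$, so $\bar\alpha$ is unchanged. Thus Theorem~\ref{thm:ratio} holds for all large real times. Under regular variation, the convergence $\log K_t/\log t\to\alpha$ extends from integer to real times by monotonicity. Evaluating these statements at the $n$th arrival time, which is almost surely $n(1+o(1))$, gives Theorem~\ref{thm:ratio} and then Theorem~\ref{thm:upper}.
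\end{proof}

Finally, the second logarithm comes from dependence between labels and probabilities, as the following result shows.

\begin{proposition}
Under the Bernoulli product model, let $(p_j)$ be regularly varying with index $\alpha\in(0,1)$. Let the labels be independent and uniform on $[0,1]$, and independent of $(Y_{i,j})$. If $k_n/\log n\to\infty$, then $L_n(\hat M;\Icr,k_n)\to0$ almost surely.
\end{proposition}

\begin{proof}
Let $a_n=\E[K_{n,1}([0,1])]$. Theorem~4.1 of \citet{Aye19a} gives $a_n\simeq\alpha\Gamma(1-\alpha)n^\alpha\ell(n)$, so $\E[K_n]=O(a_n)$ by \eqref{eq:Kn}. For a fixed interval $I$ of length $w$, the count $K_{n,1}(I)$ is a sum of independent indicators with mean $wa_n$. Also $n\E[M_n(I)]=wna_{n+1}/(n+1)\simeq wa_n$. For $|t|\le1$, with $x_j=np_j$,
\[
\log\E\left[e^{tn(M_n(I)-\E[M_n(I)])}\right]\le w\sum_je^{-x_j}(e^{tx_j}-1-tx_j)\le wt^2\,\E[K_n].
\]
Fix $\varepsilon\in(0,1)$ and split $[0,1]$ into $\lfloor a_n/(H\log n)\rfloor$ intervals of equal length $w$. If the constant $H$ is large enough, Chernoff's bound shows that, on each of them, both $K_{n,1}(I)$ and $nM_n(I)$ lie between $(1-\varepsilon)wa_n$ and $(1+\varepsilon)wa_n$, except with probability $O(n^{-3})$. Almost surely this holds on all of them for all large $n$. An interval with at least $k_n$ singletons then meets a diverging number of these pieces, and it contains all but at most two of those it meets. Hence $\limsup_nL_n(\hat M;\Icr,k_n)\le2\varepsilon/(1-\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof.
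\end{proof}

\end{document}
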